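# Bounding What Optimal Messages Reveal About Protected Inferences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider holds finite-valued data $(X,Y)$, with $X$ whitelisted and $Y$ blacklisted. It releases a message $M$, computed from both, that minimizes $I(M;Y)-\beta I(M;X)$. Johnson, Zhao and Chakraborty [1] gave an algorithm for this problem. The objective penalizes only average leakage, and so seems to permit rare messages that give $Y$ away.**

**We determine exactly how far the privacy guarantee of its minimizers can be strengthened. For $0<\beta<1$, a joint distribution of $(M,Y)$ comes from an optimal solution for some whitelist if and only if $\sum_m \Pr(Y\in A_m\mid M=m)^{1/(1-\beta)}\le1$ for all disjoint sets $A_m$. Hence every message of an optimal solution, however rare, moves the distribution of $Y$ by at most $2^\beta-1$ in total variation. Moreover, $I(M;Y)\le-\ln\Gamma(1-\beta)-\beta\psi(1-\beta)$, where $\psi$ is the digamma function. Neither bound depends on the data distribution or the alphabet sizes. We construct examples showing that both are sharp, and that the Rényi divergence of a posterior from the prior has such a bound only at orders below $1/\beta$.**

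## I. Introduction

A provider who shares sensor readings with an application may want it to recognize an activity without learning about a medical condition. Keeping the mutual information between the message and the condition small protects the provider on average. But a scheme that announces the condition once in a thousand runs, and otherwise says nothing, also has small mutual information. The provider would like to know what the message actually sent can reveal.

We consider this question in the model of Chakraborty et al. [2], where $X$ is the whitelisted inference, $Y$ is the blacklisted one, and the message $M$ may depend on both. Johnson et al. [1] trace the Pareto frontier of this model by minimizing
$$\mathcal L_\beta(M)=I(M;Y)-\beta I(M;X). \tag{1}$$
Their results show how to find a minimizer, but do not bound its leakage in terms of $\beta$, either on average or for individual messages. For $\beta\ge1$ no such bound exists, because $M=X$ is then always optimal. We settle the case $0<\beta<1$.

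**Contributions.** Our main result (Theorem 1) characterizes the joint distributions of $(M,Y)$ produced by minimizers of (1). The condition is necessary and sufficient, so it is the strongest statement about $(M,Y)$ that holds for all instances. We draw three consequences.

1. We find the posteriors that a single message can induce from any given prior, up to the boundary of that set (Theorem 2). This gives sharp bounds on total variation, relative entropy, Rényi divergence and loss of min-entropy.
2. We find the supremum of $I(M;Y)$ over all instances (Theorem 3), and with it the supremum of the frontier's slope at each positive leakage level.
3. We give weaker guarantees for approximate minimizers (Theorem 4).

For example, at $\beta=1/2$ no optimal message moves the recipient's belief about $Y$ by more than one bit of relative entropy, and $I(M;Y)$ is at most $0.5906\ldots$ bits. Neither constant can be lowered, even by choosing carefully among optimal solutions.

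**Related work.** Protection for each individual output is usually obtained by building it into the optimization problem [3], [4], or by changing the leakage measure [5]. The closest results to ours are those of Mir [6] and Wang et al. [7], who show that rate-distortion-optimal channels also provide a level of differential privacy. Those guarantees rest on a bounded distortion, such as Hamming distance. The utility in (1) corresponds to logarithmic loss, which is unbounded, and we show that no level of pure local differential privacy follows from $\beta$ alone.

The strong functional representation lemma of Li and El Gamal [8] bounds the utility lost at perfect privacy, and Zamani et al. [4] extend it to positive leakage. Li [9] recently found its optimal constant term, and Coban et al. [10] characterized the instances in which perfect privacy allows utility $H(X|Y)$. Applied to $(M,Y)$, the lemma would give a finite bound on average leakage, too large by a logarithmic factor as $\beta\to1$. It does not constrain individual messages. Integrating our slope bound recovers Li's constant.

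Our tools have earlier sources. The convex envelope method goes back to Witsenhausen and Wyner [11]. Maximal inequalities of the form (3) below occur in Pisier's factorization theory [12], and the representation of norms by expected maxima is standard for max-stable distributions [13]. Races between exponential variables also underlie [8].

**Organization.** Sect. II gives the model and the extremal example. We prove the characterization in Sect. III and the leakage bounds in Sect. IV. Sect. V discusses their scope.

## II. Preliminaries

An *instance* is a distribution $p(X,Y)$ on finite alphabets $\mathcal X,\mathcal Y$. Following [1], we identify the data with the pair $(X,Y)$, and let $\mathcal D$ be the set of pairs of positive probability. A *solution* is a finite-valued random variable $M$ specified by any $p(M|X,Y)$. Its values are *messages*. It is *$\beta$-optimal* if it attains the minimum $\mathcal L_\beta^*$ of (1).

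**Notation.** Logarithms are natural. Values of $X$, $Y$ or $M$ with probability zero are discarded. The prior of $Y$ is $p_Y$, and the *posterior* of message $m$ is $q_m(y)=p(y|m)$. We write $q(A)$ for the mass that $q$ gives to a set $A$, and put
$$\rho=\frac1{1-\beta},\qquad \psi=\frac{\Gamma'}{\Gamma},\qquad \kappa(\beta)=-\ln\Gamma(1-\beta)-\beta\psi(1-\beta).$$
The function $\kappa$ has derivative $\beta\psi'(1-\beta)>0$ and maps $(0,1)$ onto $(0,\infty)$.

**Range of the weight.** Let $U(\epsilon)=\max\{I(M;X):I(M;Y)\le\epsilon\}$. By time sharing and Carathéodory's theorem, the achievable pairs $(I(M;Y),I(M;X))$ form a compact convex set. Thus $U$ is concave, nondecreasing and continuous. We write $U'$ for its right derivative. Every solution satisfies
$$I(M;X)\le I(M;Y)+H(X|Y), \tag{2}$$
with equality for $M=X$. Since $M=X$ also maximizes $I(M;X)$, it is $\beta$-optimal for all $\beta\ge1$.

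Now suppose a Pareto-optimal solution has leakage $\epsilon>0$ and satisfies (2) strictly. The chord from $(\epsilon,U(\epsilon))$ to $(I(X;Y),H(X))$ then has slope greater than 1, so the solution is $\beta$-optimal for $\beta=1/U'(\epsilon)<1$. Weights in $(0,1)$ therefore cover the frontier, except possibly for perfect privacy and the points where (2) is tight. From now on, $0<\beta<1$.

**Definition 1.** *A family of nonnegative functions on a measure space is* $\beta$-safe *if any members $q_1,\dots,q_k$ satisfy*
$$\int\max_i c_iq_i\ \le\ \|c\|_{1/\beta}\qquad\text{for all }c\in[0,\infty)^k. \tag{3}$$
*On a finite set we use counting measure.*

Listing a member twice imposes nothing new, since only the larger of its coefficients affects the left side.

**Lemma 1.** *Inequality (3) holds if and only if*
$$\sum_i q_i(A_i)^\rho\le1\qquad\text{for all disjoint }A_1,\dots,A_k. \tag{4}$$
*A $\beta$-safe family remains so when finite mixtures of its members are adjoined, or when all members are passed through one channel with finite output alphabet.*

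*Proof.* The left side of (3) is the maximum of $\sum_i c_iq_i(A_i)$ over disjoint sets. The norms $\|\cdot\|_{1/\beta}$ and $\|\cdot\|_\rho$ are dual, which gives the equivalence. The left side of (4) is convex in each $q_i$, which gives the claim about mixtures. For a channel $K$, sum the inequality
$$\max_i c_i\int K(z|\cdot)\,q_i\le\int K(z|\cdot)\max_i c_iq_i$$
over the outputs $z$. □

**The extremal example.** Let $\xi_1,\dots,\xi_k$ be independent exponential variables of mean 1. For $0<\theta<1$ and nonzero $a\in[0,\infty)^k$, the variable $\min_i\xi_i/a_i^{1/\theta}$ is exponential with rate $\sum_i a_i^{1/\theta}$. Hence
$$\mathbb E\max_i a_i\xi_i^{-\theta}=\Gamma(1-\theta)\,\|a\|_{1/\theta}. \tag{5}$$
Define
$$\ell_i=\xi_i^{-\beta}/\Gamma(1-\beta).$$
These are probability densities with respect to the law of $\xi$. By (5), they satisfy (3) with equality for every $c$. Their moments are
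$$\mathbb E\,\ell_i^\alpha=\frac{\Gamma(1-\alpha\beta)}{\Gamma(1-\beta)^\alpha}\qquad(\alpha<1/\beta). \tag{6}$$
Differentiating at $\alpha=1$ and at $\alpha=0$ gives
$$\mathbb E[\ell_i\ln\ell_i]=\kappa(\beta),\qquad \mathbb E\ln\ell_i=-\ln\Gamma(1-\beta)-\beta\psi(1). \tag{7}$$

The next lemma transfers the example to finite alphabets.

**Lemma 2.** *For each $k$ there are $\beta$-safe families $(q_1^n,\dots,q_k^n)$, $n\ge1$, of strictly positive distributions on finite sets such that*
$$\liminf_{n\to\infty}\sum_y\Phi\big(q_1^n(y),\dots,q_k^n(y)\big)\ge\mathbb E\,\Phi(\ell_1,\dots,\ell_k)$$
*for every continuous $\Phi:(0,\infty)^k\to[0,\infty)$ that is homogeneous of degree one.*

*Proof.* Take nested finite partitions $\mathcal P_n$ of $(0,\infty)^k$ that together generate the Borel sets and whose cells have positive probability. For a cell $C$, put $q_i^n(C)=\mathbb E[\ell_i\mathbf 1\{\xi\in C\}]$. These families are $\beta$-safe by Lemma 1. By homogeneity, the sum in the statement equals $\mathbb E\,\Phi(\mathbb E[\ell\mid\mathcal P_n])$. Martingale convergence and Fatou's lemma complete the proof. □

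## III. Characterizing Optimal Posteriors

The stationarity equation of [1, Theorem 1] expresses $p(y|m)$ as $p(x|m)^\beta$ times a factor depending only on $(x,y)$, where $x$ is the value appearing with $(m,y)$. We need more than this equation. Optimality also means that no *unused* message would improve the solution, and this constrains the same expression at every distribution on $\mathcal X$.

**Lemma 3.** *For every instance there is a function $w:\mathcal X\times\mathcal Y\to[0,\infty)$ with the following properties. For a distribution $r$ on $\mathcal X$, let*
$$T_r(y)=\max_x w(x,y)\,r(x)^\beta .$$

*a) Each $T_r$ has total mass at most 1, and the family of all $T_r$ is $\beta$-safe.*

*b) Every solution $M$, with $r_m(x)=p(x|m)$, satisfies*
$$\sum_m p(m)\,D_{KL}(q_m\|T_{r_m})\le\mathcal L_\beta(M)-\mathcal L_\beta^*, \tag{8}$$
*where $D_{KL}(q\|T)=\sum_y q(y)\ln(q(y)/T(y))$.*

*Proof.* For a distribution $\mu$ on $\mathcal D$ with marginals $\mu_X,\mu_Y$, let $\phi(\mu)=\beta H(\mu_X)-H(\mu_Y)$. Writing $\mu_m=p(X,Y|m)$, we have
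$$\mathcal L_\beta(M)=H(Y)-\beta H(X)+\sum_m p(m)\phi(\mu_m).$$
Solutions correspond to finite convex decompositions of $p(X,Y)$. The minimum of the last sum is therefore the lower convex envelope of $\phi$, evaluated at $p(X,Y)$.

This point is in the relative interior of the simplex on $\mathcal D$, so the envelope has a supporting affine function there. Write that function as $\mu\mapsto\mathbb E_\mu\ln w$, with $w>0$ on $\mathcal D$, and set $w=0$ elsewhere. Then
$$\phi(\mu)\ge\mathbb E_\mu\ln w\quad\text{for all }\mu, \tag{9}$$
$$\mathcal L_\beta^*=H(Y)-\beta H(X)+\mathbb E\ln w(X,Y). \tag{10}$$

a) Fix $r$, and let $s=\sum_yT_r(y)>0$. For each $y$ choose an $x_y$ attaining the maximum in $T_r(y)$, and let $\mu$ give mass $T_r(y)/s$ to $(x_y,y)$. This is a distribution on $\mathcal D$. On its support,
$$\ln w(x,y)=\ln s+\ln\mu_Y(y)-\beta\ln r(x).$$
Taking expectations gives
$$\mathbb E_\mu\ln w=\ln s+\phi(\mu)+\beta D_{KL}(\mu_X\|r).$$
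By (9), $s\le1$.

Now take distributions $r_1,\dots,r_k$ and $c\ge0$ with $\|c\|_{1/\beta}=1$. Then $r=\sum_i c_i^{1/\beta}r_i$ is a distribution, and $c_ir_i(x)^\beta\le r(x)^\beta$ for all $i$ and $x$. Thus $\max_i c_iT_{r_i}\le T_r$, which has mass at most 1. This proves (3).

b) By (10),
$$\mathcal L_\beta(M)-\mathcal L_\beta^*=\mathbb E\ln\frac{q_M(Y)}{w(X,Y)\,r_M(X)^\beta}\ge\mathbb E\ln\frac{q_M(Y)}{T_{r_M}(Y)}.\qquad\square$$

**Theorem 1.** *Let $0<\beta<1$, and let $(M,Y)$ be finite-valued. The following are equivalent:*

*a) there is an $X$, jointly distributed with $(M,Y)$, such that $M$ is $\beta$-optimal for $p(X,Y)$;*

*b) the posteriors $(q_m)$ are $\beta$-safe;*

*c) $M$ is $\beta$-optimal for the instance $X=M$.*

*If the posteriors are $\beta_0$-safe for some $\beta_0\in(0,\beta)$, then c) holds, and every $\beta$-optimal solution $N$ of that instance determines $X$ and has posterior $p(Y|N)=q_X$.*

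*Proof.* a) ⇒ b). The right side of (8) is zero. Since $T_{r_m}$ has mass at most 1, each divergence on the left is nonnegative, and it vanishes only if $q_m=T_{r_m}$. Lemma 3a) now gives b).

b) ⇒ c). Put $X=M$, and let $N$ be any solution. By Jensen's inequality,
$$
\begin{aligned}
\mathcal L_\beta(X)-\mathcal L_\beta(N)&=I(X;Y)-I(N;Y)-\beta H(X|N)\\
&=\mathbb E\ln\frac{p(X|N)^\beta\,q_X(Y)}{p(Y|N)}\\
&\le\ln\sum_n p(n)\sum_y\max_x p(x|n)^\beta q_x(y).
\end{aligned}
$$
For each $n$, the vector $c_x=p(x|n)^\beta$ has $\|c\|_{1/\beta}=1$. By (3), the last expression is at most zero.

The implication c) ⇒ a) is immediate.

For the last claim, write
$$\mathcal L_\beta(N)-\mathcal L_\beta(X)=\big[\mathcal L_{\beta_0}(N)-\mathcal L_{\beta_0}(X)\big]+(\beta-\beta_0)H(X|N).$$
Both terms are nonnegative. So $X$ is $\beta$-optimal, and both terms vanish for any $\beta$-optimal $N$. This gives $H(X|N)=0$ and $I(N;Y)=I(X;Y)$, and hence $I(N;Y|X)=0$. □

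The probabilities $p(m)$ do not appear in condition b). It restricts rare messages just as much as common ones.

## IV. Bounding the Leakage

We begin with a single message. Define
$$G_\beta(t)=\big(1-(1-t)^\rho\big)^{1/\rho},\qquad 0\le t\le1.$$
For $0<t<1$ we have $t<G_\beta(t)<1$.

**Theorem 2.** *Let $0<\beta<1$.*

*a) Every message $m$ of every $\beta$-optimal solution satisfies*
$$q_m(A)\le G_\beta(p_Y(A))\qquad\text{for all }A\subseteq\mathcal Y. \tag{11}$$

*b) Conversely, let $p_Y$ be strictly positive, and let $q$ be a distribution with $q(A)<G_\beta(p_Y(A))$ for all nonempty proper subsets $A$. There is an instance with prior $p_Y$ and binary $X$ in which every $\beta$-optimal solution has a message with posterior $q$.*

*Proof.* a) The prior is a mixture of the posteriors. By Theorem 1 and Lemma 1, the pair $(q_m,p_Y)$ is $\beta$-safe. Apply (4) to $A$ and its complement.

b) The hypothesis says that $q(A)^\rho+p_Y(A^c)^\rho<1$ for all nonempty proper $A$. For small $\eta>0$, the vector $q'=(p_Y-\eta q)/(1-\eta)$ is a distribution, and these finitely many strict inequalities remain true with $q'$ in place of $p_Y$. They also remain true when $\beta$ is lowered slightly to $\beta_0$. For $A=\emptyset$ and $A=\mathcal Y$ the sum equals 1. Thus $(q,q')$ is $\beta_0$-safe.

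Let $X$ take two values, with probabilities $\eta,1-\eta$ and posteriors $q,q'$. The last claim of Theorem 1 applies. □

If $q$ satisfies (11), then $(1-\tau)q+\tau p_Y$ satisfies the hypothesis of b) for every $\tau\in(0,1]$. For each prior, therefore, (11) describes exactly the closure of the set of possible posteriors.

We next translate this into familiar measures. Let $D_\alpha(q\|p)=\frac1{\alpha-1}\ln\sum_yq(y)^\alpha p(y)^{1-\alpha}$ denote Rényi divergence, and let $H_\infty(Z)=-\ln\max_zp(z)$.

**Corollary 1.** *For $0<\beta<1$, every message $m$ of every $\beta$-optimal solution satisfies*
$$\max_A|q_m(A)-p_Y(A)|\le2^\beta-1, \tag{12}$$
$$D_{KL}(q_m\|p_Y)\le\beta\big(\psi(1)-\psi(1-\beta)\big), \tag{13}$$
$$D_\alpha(q_m\|p_Y)\le\frac1{\alpha-1}\ln\frac{\Gamma(1-\alpha\beta)\,\Gamma(1+(\alpha-1)\beta)}{\Gamma(1-\beta)}\quad(1<\alpha<1/\beta). \tag{14}$$
*For every finite-valued $Z$ such that $M-Y-Z$ is a Markov chain,*
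$$H_\infty(Z|M=m)\ge(1-\beta)\big(H_\infty(Z)-\ln\rho\big). \tag{15}$$
*For each bound there are instances in which every $\beta$-optimal solution has a message within any prescribed distance of equality. For $\alpha\ge1/\beta$, no finite bound on $D_\alpha(q_m\|p_Y)$ holds for all instances.*

*Proof.* Apply (3) to $(q_m,p_Y)$ with $c=(1,t)$, and subtract $t$ from both sides. Since $(\ell_1,\ell_2)$ attains equality in (3),
$$\sum_y\big(q_m(y)-tp_Y(y)\big)_+\le(1+t^{1/\beta})^\beta-t=\mathbb E(\ell_1-t\ell_2)_+ . \tag{16}$$
Taking $t=1$ gives (12). Adding $t-1$ to both sides of (16) gives
$$\sum_y\big(tp_Y(y)-q_m(y)\big)_+\le\mathbb E(t\ell_2-\ell_1)_+.$$

Let $F(u)$ be either $u\ln u-u+1$ or $u^\alpha-1-\alpha(u-1)$. Then $F''\ge0$, and Taylor's formula reads
$$F(u)=\int_0^1F''(t)(t-u)_+\,dt+\int_1^\infty F''(t)(u-t)_+\,dt.$$
Integrating the two preceding inequalities against $F''$ yields
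$$\sum_yp_Y(y)F\big(q_m(y)/p_Y(y)\big)\le\mathbb E\big[\ell_2F(\ell_1/\ell_2)\big].$$
Evaluating the right side by independence, (6) and (7) gives (13) and (14).

By Lemma 1, the pair $(p(Z|m),p(Z))$ is $\beta$-safe. Hence $p(z|m)\le G_\beta(p(z))\le(\rho\,p(z))^{1-\beta}$, where the second step is Bernoulli's inequality. This proves (15).

For sharpness, Theorem 2b) and the remark after it show that it suffices to find $\beta$-safe pairs $(q,p_Y)$, with $p_Y>0$, that approach equality. For (12)–(14), use Lemma 2 with $k=2$ and $\Phi(a,b)=(a-b)_+$ or $bF(a/b)$.

For (15), start with the binary pair $(G_\beta(t),1-G_\beta(t))$ and $(t,1-t)$, which satisfies (4). Set $t=1/n$, and split the second symbol uniformly into $n-1$ symbols. The pair remains $\beta$-safe and the prior becomes uniform. One point has posterior probability $G_\beta(1/n)\sim(\rho/n)^{1-\beta}$. Take $Z=Y$ and let $n\to\infty$.

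Finally, $D_\alpha$ is nondecreasing in $\alpha$, and the sharp bound (14) tends to infinity as $\alpha\uparrow1/\beta$. □

Since $(1-\beta)\ln\rho\le1/e$, inequality (15) says that every secret derived from $Y$ keeps a fraction $1-\beta$ of its min-entropy, less at most $1/e$ nats, whichever message is sent. On the other hand, the ratio $q_m(y)/p_Y(y)$ is unbounded over instances. Thus $\beta$-optimality implies no fixed level of pointwise maximal leakage [5] or of pure local differential privacy.

We now turn to average leakage. Averaging (13) gives a bound, but the sharp one uses (3) for all the messages together.

**Theorem 3.** *Let $0<\beta<1$, and let $M$ be $\beta$-optimal, with distribution $\pi$ on $\{1,\dots,k\}$. Put $\bar\ell=\sum_m\pi_m\ell_m$. Then*
$$I(M;Y)\le\kappa(\beta)-\mathbb E[\bar\ell\ln\bar\ell]\le\kappa(\beta). \tag{17}$$
*For each $\pi$, the middle expression is the supremum of $I(M;Y)$ over all instances and $\beta$-optimal solutions with distribution $\pi$. For each $\eta>0$ there is an instance in which every $\beta$-optimal solution has $I(M;Y)>\kappa(\beta)-\eta$.*

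*Proof.* For $\alpha\ge1$ let $\Phi_\alpha(a)=(\sum_m\pi_ma_m^\alpha)^{1/\alpha}$, the function underlying Sibson's information [14]. For $\alpha>1$, take an independent copy $\xi'$ of $\xi$ and put
$$C_m=\frac{(\pi_m/\xi'_m)^{1/\alpha}}{\Gamma(1-1/\alpha)}.$$
By (5), $\Phi_\alpha(a)=\mathbb E\max_mC_ma_m$ for every $a\ge0$. The posteriors satisfy (3), and the $\ell_m$ satisfy it with equality. Conditioning on $C$, and writing $q(y)=(q_m(y))_m$, we obtain
$$\sum_y\Phi_\alpha(q(y))\le\mathbb E\|C\|_{1/\beta}=\mathbb E\,\Phi_\alpha(\ell). \tag{18}$$

At $\alpha=1$ the two outer expressions both equal 1. With $\bar a=\sum_m\pi_ma_m$, the right derivative of $\Phi_\alpha(a)$ at $\alpha=1$ is
$$\Phi(a)=\sum_m\pi_ma_m\ln(a_m/\bar a)\ge0.$$
Since $a_m\le\bar a/\pi_{\min}$, we also have
$$0\le\Phi_\alpha(a)-\bar a\le\big(\pi_{\min}^{1/\alpha-1}-1\big)\bar a.$$
We may therefore subtract 1 in (18), divide by $\alpha-1$, and let $\alpha\downarrow1$ by dominated convergence. Using (7), this gives
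$$I(M;Y)=\sum_y\Phi(q(y))\le\mathbb E\,\Phi(\ell)=\kappa(\beta)-\mathbb E[\bar\ell\ln\bar\ell].$$
The last expectation is nonnegative by Jensen's inequality, which proves (17).

For sharpness, let $X\sim\pi$ and $p(y|X=m)=q_m^n(y)$, with the families of Lemma 2. By Theorem 1, $M=X$ is $\beta$-optimal. By Lemma 2 and (17), its leakage tends to $\mathbb E\,\Phi(\ell)$.

Now take $\pi$ uniform and let $k\to\infty$. Then $\bar\ell\to1$ almost surely. By (6), $\bar\ell$ is bounded in $L^\alpha$ for any fixed $\alpha\in(1,1/\beta)$, so $\bar\ell\ln\bar\ell$ is uniformly integrable and its mean tends to zero. The leakage thus approaches $\kappa(\beta)$.

Finally, choose $\beta_0<\beta$ with $\kappa(\beta_0)>\kappa(\beta)-\eta$, and carry out this construction at $\beta_0$. By the last claim of Theorem 1, all $\beta$-optimal solutions then have the same leakage as $M=X$. □

Theorem 3 determines the largest marginal return that a provider can get from leaking more.

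**Corollary 2.** *For every $\epsilon>0$, the supremum of $U'(\epsilon)$ over all instances is $1/\kappa^{-1}(\epsilon)$.*

*Proof.* For the upper bound we may assume $U'(\epsilon)=1/\beta>1$. By concavity, a solution attaining $U(\epsilon)$ has leakage exactly $\epsilon$ and is $\beta$-optimal. Hence $\epsilon\le\kappa(\beta)$.

Conversely, let $\kappa^{-1}(\epsilon)<\beta<1$. Some instance has a $\beta$-optimal solution with leakage $\epsilon'>\epsilon$. Optimality gives $\epsilon'-\beta U(\epsilon')\le\epsilon-\beta U(\epsilon)$. The chord from $\epsilon$ to $\epsilon'$ thus has slope at least $1/\beta$, and so $U'(\epsilon)\ge1/\beta$. □

For comparison with [9], integrate this bound from $0$ to $I=I(X;Y)$, and write $I=\kappa(b)$. Since $\kappa'(\beta)=\beta\psi'(1-\beta)$, we get
$$H(X)-U(0)\le\psi(1)-\psi(1-b).$$
Put $u=1-b$, and let $\gamma$ be Euler's constant. As $u\to0$, the right side is $1/u+O(u)$, while $I=1/u+\ln u-1+\gamma+O(u)$. The bound is therefore $I+\ln I+1-\gamma+o(1)$, whose constant term Li proved optimal.

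The algorithm of [1] is iterative, so we finish with solutions that are only nearly optimal. These can contain fully revealing messages of small probability, so the guarantee for individual messages must allow exceptions.

**Theorem 4.** *Let $0<\beta<1$, and suppose $\mathcal L_\beta(M)\le\mathcal L_\beta^*+\delta$.*

*a) For $0<\eta<1$, with probability at least $1-\eta$ the message sent satisfies*
$$q_M(A)\le G_\beta(p_Y(A))+\sqrt{\delta/(2\eta)}\qquad\text{for all }A\subseteq\mathcal Y.$$

*b) For every $b\in(\beta,1)$, we have $I(M;Y)\le\kappa(b)+b\delta/(b-\beta)$.*

*Proof.* a) The posteriors of an exactly optimal solution have the form $T_r$, so $p_Y$ is a mixture of such functions. By Lemmas 1 and 3, $T_r(A)\le G_\beta(p_Y(A))$ for every $r$ and $A$.

Let $\delta_m=D_{KL}(q_m\|T_{r_m})$. Complete $T_{r_m}$ to a distribution by placing its missing mass on a new symbol. Pinsker's inequality gives $q_m(A)\le T_{r_m}(A)+\sqrt{\delta_m/2}$. By (8) and Markov's inequality, $\delta_M\le\delta/\eta$ with probability at least $1-\eta$.

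b) Let $N$ be $b$-optimal. Put $\Delta_Y=I(M;Y)-I(N;Y)$ and $\Delta_X=I(M;X)-I(N;X)$. The hypothesis gives $\Delta_Y\le\beta\Delta_X+\delta$, and optimality of $N$ gives $b\Delta_X\le\Delta_Y$. Hence $(1-\beta/b)\Delta_Y\le\delta$. Apply Theorem 3 to $N$. □

## V. Discussion

For $0<\beta<1$, the weight in (1) is itself a worst-case privacy parameter. A provider can choose it from (11)–(15) before seeing the instance, and the resulting guarantee holds for every message of every optimal solution. We close with four remarks on scope.

**Message space.** Condition 2 of [1] admits messages with $p(y|m)=0$ for some $y$. Applying (11) to $\mathcal Y\setminus\{y\}$ shows that optimal solutions never use them when $0<\beta<1$. They can be deleted from the program of [1] at these weights.

**Several whitelists.** Suppose $M$ may depend on $(X_1,\dots,X_J,Y)$ and minimizes $I(M;Y)-\sum_j\beta_jI(M;X_j)$, where $\beta_j\ge0$ and $\beta=\sum_j\beta_j\in(0,1)$. Any $N$ generated from $(M,Y)$ satisfies $I(N;X_j)\ge I(M;X_j)-H(M|N)$. Optimality then gives $I(M;Y)\le I(N;Y)+\beta H(M|N)$, which is condition c) of Theorem 1. The bounds (11)–(15) and (17) therefore hold here too.

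**Access to the data.** It is essential that the message may depend on $Y$. In the privacy funnel [15] it is computed from $X$ alone. Let $X$ be uniform on $k$ symbols, and let $Y$ be the output of an erasure channel that preserves $X$ with probability $\theta\in(0,\beta)$. Every message computed from $X$ has $I(M;Y)=\theta I(M;X)$. The best such message reveals $X$ and leaks $\theta\ln k$, which is unbounded.

**Small whitelists.** A binary $X$ suffices to approach all the bounds for individual messages. Our examples approaching $\kappa(\beta)$ use a growing alphabet for $X$. We have not determined the largest average leakage when $|\mathcal X|$ is fixed.
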